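# Universal Priors for Thompson Sampling in General Bandit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic optimality of Thompson sampling (TS) has been established one reward model at a time, and standard noninformative priors fail in multiparameter models. Lee, Chiang and Sugiyama asked whether some prior works in general. We answer this question affirmatively for the leading term of the regret.

We construct a single proper prior under which unmodified TS attains the Burnetas–Katehakis bound in all location-scale families at once, without being told the family. The rewards need only a moment of some order above one. The bound is attained at every instance if the shape has a bounded unimodal density, and outside countably many gap-to-scale ratios for an arbitrary shape. The same construction gives one optimal prior for any countable list of disjoint models satisfying mild topological conditions.

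We then show that priors are as powerful as arbitrary policies. On any class of instances that is σ-compact in total variation, structured or not, and for any policy, some prior makes the logarithmic regret constant of TS no larger at every instance with a unique optimal arm. In particular, TS can attain the Graves–Lai bound on such a class whenever any policy can.

## 1 Introduction

In a stochastic multi-armed bandit problem, an agent repeatedly selects one of $K$ arms and receives a reward from the unknown distribution of that arm. Its regret is the reward lost by not always selecting the best arm. Lai and Robbins (1985) and Burnetas and Katehakis (1996) bounded the coefficient of $\log T$ in the regret from below. Graves and Lai (1997) extended the bound to structured problems, where one arm carries information about another. A policy matching the bound is called asymptotically optimal.

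Thompson sampling (Thompson, 1933) draws an instance from the posterior and plays its best arm, so the prior is its only design choice. Optimal priors are known for Bernoulli rewards (Kaufmann et al., 2012; Agrawal and Goyal, 2017), one-parameter exponential families (Korda et al., 2013) and multinomial rewards (Riou and Honda, 2020).

The choice is delicate when there are several parameters. The Jeffreys and reference priors are suboptimal for Gaussian rewards (Honda and Takemura, 2014), Pareto rewards (Lee, Honda, Chiang and Sugiyama, 2023) and uniform rewards (Lee, Chiang and Sugiyama, 2023). The last paper shows that the success of a flat prior depends on the parameterization, and it repairs the invariant priors by modifying TS. Its motivating question remained open:

> Can one prior, or one recipe for priors, make posterior sampling perform well across general bandit models?

There are reasons to expect a negative answer. The proofs above rely on the particular form of each likelihood, and the lower bound itself depends on the model. In structured problems TS also neglects arms that are informative but evidently suboptimal (Lattimore and Szepesvári, 2017).

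We show that the answer is positive once the prior may correlate the arms and put its mass outside the model. Table 1 compares our results with earlier ones.

| Setting | Earlier asymptotically optimal policies | This paper (unmodified TS) |
|---|---|---|
| Gaussian, uniform, Pareto | TS, with a prior chosen for each model | One prior for all (Theorem 1) |
| General known model | Non-Bayesian policies | Explicit prior (Theorem 1) |
| Location-scale, unknown shape | None known to us | One prior for all shapes (Theorem 2) |
| Structured class | Dedicated algorithms | Matches any policy (Theorem 3) |
| Linear, unknown noise law | None known to us | Bound for known noise (Corollary 5) |

*Table 1: Summary of results. The precise conditions are in Section 4.*

Our contributions are as follows.

- We give a recipe that turns a collection of models into one prior. It uses no parameterization, conjugacy or Fisher regularity.
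- We prove that not knowing the shape of a location-scale family costs nothing to first order, apart from the exceptional ratios mentioned above. This is a bandit counterpart of adaptive estimation (Stone, 1975; Bickel, 1982).
- We prove that the logarithmic regret constant of an arbitrary policy can be matched by TS, simultaneously over a whole class of instances.

## 2 Preliminaries

This section fixes the problem and the constants against which regret is measured.

### 2.1 Problem Formulation

Let $\mathcal P$ be the set of laws on $\mathbb R$ with a finite absolute moment of some order $p>1$, where $p$ may depend on the law. An *instance* is $\nu=(\nu_1,\dots,\nu_K)\in\mathcal P^K$. A *model* is a set $M\subset\mathcal P$, and a *class* is a set $E\subset\mathcal P^K$.

Write $\mu(\cdot)$ for the mean, $\mu^*=\mu^*(\nu)=\max_i\mu(\nu_i)$ and $\Delta_i=\mu^*-\mu(\nu_i)$. At round $t$ the agent plays $j(t)$ and observes $X_t$, the next term of an i.i.d. sequence with law $\nu_{j(t)}$. Let $N_i(t)$ be the number of plays of arm $i$ before round $t$. The regret is $\mathrm{Reg}(T)=\sum_i\Delta_iN_i(T+1)$.

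We write $W$ for the 1-Wasserstein distance, which bounds differences of means. Weak convergence always refers to the compact line $[-\infty,\infty]$, so every sequence of laws has a convergent subsequence. Instances converge arm by arm, and $\inf\emptyset=\infty$.

### 2.2 Regret Lower Bounds

A policy is *consistent* on $E$ if $\mathbb E[\mathrm{Reg}(T)]=o(T^b)$ for all $b>0$ and all instances in $E$. If a policy is consistent on $M^K$, then every suboptimal arm satisfies (Burnetas and Katehakis, 1996)

$$\liminf_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\ge\frac1{\mathcal K_M(\nu_i,\mu^*)},\qquad \mathcal K_M(\nu_i,y)=\inf_{\rho\in M:\ \mu(\rho)>y}\mathrm{KL}(\nu_i;\rho).\tag{1}$$

For an instance $\nu\in E$ with unique optimal arm $a$, let $\mathrm{Alt}_E(\nu)=\{\rho\in E:\rho_a=\nu_a,\ \mu^*(\rho)>\mu^*\}$ and

$$C_E(\nu)=\inf\Big\{\sum_i\alpha_i\Delta_i:\ \alpha\in(0,\infty)^K,\ \sum_{i\ne a}\alpha_i\mathrm{KL}(\nu_i;\rho_i)\ge1\ \ \forall\rho\in\mathrm{Alt}_E(\nu)\Big\}.$$

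The Graves–Lai bound states that a policy consistent on $E$ satisfies

$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge C_E(\nu).\tag{2}$$

In this generality, (2) follows from the inequality $\sum_i\mathbb E_\nu[N_i(T)]\mathrm{KL}(\nu_i;\rho_i)\ge\mathrm{kl}(\mathbb E_\nu Y,\mathbb E_\rho Y)$ of Garivier et al. (2019), where $Y=N_a(T)/T$ and $\mathrm{kl}$ is the Bernoulli divergence. It shows that every finite limit point of $(\mathbb E_\nu[N_i(T)]/\log T)_{i\neq a}$ becomes feasible after adding any positive constant.

Both constants have *closed* versions, which also count limits of alternatives.

- $\overline{\mathcal K}_M(\nu_i,y)$ is the infimum of $\mathrm{KL}(\nu_i;\rho)$ over weak limits $\rho$ of sequences $\rho^k\in M$ with $\liminf_k\mu(\rho^k)\ge y$.
- $\overline C_E(\nu)$ is defined like $C_E(\nu)$, with $\mathrm{Alt}_E(\nu)$ replaced by $\overline{\mathrm{Alt}}_E(\nu)$. This is the set of weak limits of sequences $\rho^k\in E$ with $W(\rho^k_a,\nu_a)\to0$ and $\liminf_k\max_{i\ne a}\mu(\rho_i^k)\ge\mu^*$.

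### 2.3 Smoothed Constants

Our construction works at finite precision. Let $\zeta_m=m^{-1/2}$, and for two laws $P,P'$ put

$$\mathrm{KL}_\zeta(P;P')=\inf\{\mathrm{KL}(\tilde P;\tilde P'):W(\tilde P,P)\le\zeta,\ W(\tilde P',P')\le\zeta\}.$$

For a suboptimal arm $i$ of $\nu$, let $A_{m,i}(\nu;E)$ be the set of $\rho\in E$ such that $\mu(\rho_i)\ge\mu^*-\zeta_m$ and $W(\rho_a,\nu_a)\le\zeta_m$ for some optimal arm $a$ of $\nu$. Define

$$\mathcal K_{m,i}(\nu;E)=\inf_{\rho\in A_{m,i}(\nu;E)}\mathrm{KL}_{\zeta_m}(\nu_i;\rho_i).$$

If $\nu$ has a unique optimal arm $a$, let $C_m(\nu;E)$ be the infimum of $\sum_i\alpha_i\Delta_i$ over all $\alpha$ such that

$$\alpha\in[1/m,m]^K,\qquad\sum_{i\ne a}\alpha_i\mathrm{KL}_{\zeta_m}(\nu_i;\rho_i)\ge1+\frac1m\quad\forall\rho\in\bigcup_{i\ne a}A_{m,i}(\nu;E).\tag{3}$$

## 3 Thompson Sampling and the Construction of Priors

A prior is a probability measure on $K$-tuples of laws with finite means. At each round TS draws a tuple from the posterior and plays its best arm, breaking ties by index. There are no forced plays, and the horizon is unknown.

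This section builds two priors from an increasing sequence of classes $E_1\subset E_2\subset\cdots$ with nonempty union.

### 3.1 Optimistic Sieve Priors

Let $Q$ be the symmetric law with

$$Q(|x|>r)=\frac1{(1+r)(1+\log(1+r))^2},\qquad r\ge0.$$

It has a finite mean, and its tails are heavier than those of every law in $\mathcal P$.

At *level* $m\ge1$, put $R=R_m=2^m$, $B_m=[-R,R)$ and $\tau_m=Q(B_m^c)$. Divide $B_m$ into the $2R^2$ *cells* $[l/R,(l+1)/R)$. For a probability vector $q$ on the cells, let $P_q$ be the law whose density with respect to $Q$ is

$$h_q(x)=\begin{cases}(1-\tau_m)\,q_I/Q(I)&\text{if }x\text{ lies in the cell }I,\\ 1&\text{if }x\notin B_m.\end{cases}$$

For a law $P$, write $[P]=(P(I)/P(B_m))_I$. We say that $q$ *fits* $P$ if

$$\int_{B_m^c}|x|\,\mathrm dP\le1/m\qquad\text{and}\qquad\|q-[P]\|_1\le R^{-2}.$$

Let $\mathcal Q_m$ be the set of probability vectors whose entries are positive integer multiples of $R^{-17}$. A *candidate* of level $m$ is a tuple $\theta=(q_1,\dots,q_K)\in\mathcal Q_m^K$ for which some $\rho\in E_{\lceil m/2\rceil}$ has $q_i$ fitting $\rho_i$ for every $i$. Such a $\rho$ is a *witness* of $\theta$. Let $\Theta_m$ be the finite set of these candidates. We identify $\theta$ with $(P_{q_1},\dots,P_{q_K})$ and denote its best arm by $a^*(\theta)$.

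The *optimistic sieve prior* on the disjoint union of the sets $\Theta_m$ is

$$\Pi(\theta)\propto w(\theta)=\exp\big(R_m^3\,\mu^*(\theta)-e^{R_m^{10}}\big),\qquad\theta\in\Theta_m.\tag{4}$$

It is proper because

$$|\mu^*(\theta)|\le R_m,\qquad|\Theta_m|\le\exp(O(mR_m^2)).\tag{5}$$

The posterior $\Pi_t(\theta)\propto w(\theta)\prod_{s<t}h_{q_{j(s)}}(X_s)$ is defined for every history. TS draws $\theta_t\sim\Pi_t$ and plays $a^*(\theta_t)$.

### 3.2 Design Idea

A candidate wastes about $\tau_m$ of its mass on tails that the rewards rarely visit. Each level therefore eventually loses to the next one. The weights in (4) make this happen on a known schedule: the posterior sits at levels with $R_m^{10}\asymp\log t$, whatever the true instance is.

This schedule places the optimistic factor in (4) between two scales. Its logarithm is large compared with $\log|\Theta_m|$, so an optimal arm with unlucky rewards is not abandoned. It is small compared with $\log t$, so the leading term of the regret is unchanged.

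Finally, every candidate is close to a member of the class. The often-played optimal arm therefore identifies the model, and the other arms are explored only against alternatives in that model.

### 3.3 Priors with Decoys

In a structured class it can be worthwhile to play an arm that is optimal in no member of the class. No prior concentrated on the class does this, so we add a second ingredient.

Suppose that a countable set $\mathcal Z\subset\mathbb R$, unbounded above, has probability zero under every arm of every instance in $\bigcup_mE_m$. Fix $z_0\in\mathcal Z$.

For $\theta\in\Theta_m$, consider all pairs $(\tilde\rho,\alpha)$ in which $\tilde\rho$ is a witness of $\theta$ with a unique optimal arm and $\alpha$ is feasible for $C_m(\tilde\rho;E_m)$. Choose a pair whose cost $\sum_i\alpha_i\Delta_i(\tilde\rho)$ is within $1/m$ of the infimum, and call its allocation $\alpha(\theta)$. If there is no such pair, put $\alpha_i(\theta)=1/m$ for all $i$.

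The prior $\Pi^+$ is generated as follows.

1. Draw $\theta\sim\Pi$, of level $m$ say, and independently draw $u$ uniformly from $(0,1)$.
2. Draw a label $b$, equal to $i\in\{1,\dots,K\}$ with probability $\alpha_i(\theta)\,u\,\mathbf 1[u\le1/(2Km)]$, and equal to $0$ otherwise.
3. Give each arm $i\ne b$ the law $(1-u)P_{q_i}+u\delta_{z_0}$. If $b\ne0$, give arm $b$ the law $(1-u)P_{q_b}+u\delta_z$, where $z$ is the first point in a fixed enumeration of $\mathcal Z$ that exceeds $z_0+2R_m/u$.

The best arm is $b$ if $b\neq0$, and it is $a^*(\theta)$ otherwise. Take densities with respect to $Q$ plus counting measure on $\mathcal Z$. The rewards almost surely avoid $\mathcal Z$, so the likelihood at round $t$ is $(1-u)^{t-1}\prod_{s<t}h_{q_{j(s)}}(X_s)$. Under the posterior, $\theta\sim\Pi_t$ and $u\sim\mathrm{Beta}(1,t)$ are independent.

TS with $\Pi^+$ thus draws $\theta_t\sim\Pi_t$ and then does one of two things. With probability $p_{t,i}(\theta_t)$ it has a *decoy round* and plays $i$. Otherwise it has a *plain round* and plays $a^*(\theta_t)$. For $\theta\in\Theta_m$,

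$$\sum_ip_{t,i}(\theta)\le\frac12,\qquad\alpha_i(\theta)\Big(\frac1{t+1}-e^{-t/(2Km)}\Big)\le p_{t,i}(\theta)\le\frac{\alpha_i(\theta)}{t+1}.\tag{6}$$

The decoys are a device for encoding planned exploration in a prior. Theorems 1 and 2 do not use them.

### 3.4 Comparison with Related Approaches

Priors on finite nets are standard in Bayesian nonparametrics (Ghosal et al., 2000). Favoring hypotheses with a large optimal reward goes back to Kumar and Becker (1982), and Zhang (2022) used it for TS. Our comparison of sampling probabilities in Lemma 10 adapts an argument of Agrawal and Goyal (2017). Following the Graves–Lai allocation of an estimated instance is the principle behind Graves and Lai (1997), Combes et al. (2017) and Dong and Ma (2023), who assume regularity of the likelihoods. The new ingredient here is the tail schedule, which lets one fixed prior carry out these operations at the right scales.

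Three further works are close in their aims. Baudry et al. (2023) give a common analysis of randomized policies, including a modified TS, in several known models. Chan (2020) attains (1) in an unspecified one-parameter exponential family by subsampling, and treats Gaussian rewards with unknown variances by a separate procedure. Ramdas (2026) characterizes the classes $M^K$ on which some policy attains (1), and gives a model on which none does. That work also uses increasing covers, lower semicontinuity and continuity of play counts in total variation. It does not concern posterior sampling.

## 4 Main Results

This section states the results, and the appendices contain their proofs. We begin with a list of models, parametric or not.

**Theorem 1.** *Let $M_1,M_2,\dots$ be finitely or countably many models contained in pairwise disjoint $W$-σ-compact subsets of $\mathcal P$. There is an optimistic sieve prior under which TS satisfies*

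$$\limsup_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\le\frac1{\overline{\mathcal K}_{M_l}(\nu_i,\mu^*)}$$

*for every $l$, every $\nu\in M_l^K$ and every suboptimal arm $i$.*

The space $\mathcal P$ is itself $W$-σ-compact, so the theorem applies to every single model. It gives asymptotic optimality wherever $\overline{\mathcal K}_M=\mathcal K_M$. Some such condition is unavoidable, by the example of Ramdas (2026).

The equality holds for the Gaussian, uniform, Pareto, gamma, Poisson and Bernoulli models, with all parameters unknown and ranging over the usual open sets (Pareto index above one). Indeed, a weak limit at finite divergence is then either a member whose mean is the limit of the means, or a Pareto law of index one. In both cases a small change of parameters gives a strict alternative with nearly the same divergence. **One prior is therefore optimal for all six models.**

Disjointness cannot simply be dropped. If $K=2$ and the law of the optimal arm lies in two models, then (2) forces exploration against the alternatives of both.

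The next theorem handles uncountably many models. For a nondegenerate $F\in\mathcal P$ with mean zero, let $M_F$ be the set of laws of $\mu+\sigma Z$, where $Z\sim F$, $\mu\in\mathbb R$ and $\sigma>0$.

**Theorem 2.** *There is an optimistic sieve prior, depending only on $K$, under which TS satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\le\frac1{\inf\{\mathrm{KL}(\nu_i;\rho):\rho\in M_F,\ \mu(\rho)\ge\mu^*\}}$$

*for every such $F$, every $\nu\in M_F^K$ and every suboptimal arm $i$. The infimum equals $\mathcal K_{M_F}(\nu_i,\mu^*)$ if $F$ has a bounded unimodal density. For arbitrary $F$, equality holds whenever $\Delta_i/\sigma_i$ lies outside a countable set depending only on $F$.*

For example, the same policy plays arm $i$ about $\log T/\log(1+2\Delta_i/\sigma_i)$ times if the rewards are uniform, and about $2\log T/\log(1+\Delta_i^2/\sigma_i^2)$ times if they are Gaussian. It is also optimal for Laplace, logistic, shifted exponential and finite-mean Student rewards. Theorems 1 and 2 allow several optimal arms.

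We now turn to arbitrary classes and arbitrary competitors.

**Theorem 3.** *Let $E\subset\mathcal P^K$ be σ-compact in total variation, and let $\psi$ be any policy. There is a proper prior under which*

$$\limsup_{T\to\infty}\frac{\mathbb E_\nu^{\mathrm{TS}}[\mathrm{Reg}(T)]}{\log T}\le\limsup_{T\to\infty}\frac{\mathbb E_\nu^{\psi}[\mathrm{Reg}(T)]}{\log T}$$

*for every $\nu\in E$ with a unique optimal arm.*

The hypothesis covers every class parameterized continuously in total variation by a σ-compact subset of $\mathbb R^d$. On such a class, if some policy attains (2) at every instance with a unique optimal arm, then so does TS with a suitable prior.

Without a competitor or any compactness, we obtain the closed constant.

**Theorem 4.** *Let $E\subset\mathcal P^K$ be any class that admits a null set $\mathcal Z$ as in Section 3.3. There is a proper prior under which TS satisfies $\limsup_T\mathbb E[\mathrm{Reg}(T)]/\log T\le\overline C_E(\nu)$ for every $\nu\in E$ with a unique optimal arm.*

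**Corollary 5.** *Fix $x_1,\dots,x_K\in\mathbb R^d$. For an atomless $F\in\mathcal P$ with mean zero, let $L_F$ be the class with rewards $\langle x_i,\beta\rangle+Z$, where $\beta\in\mathbb R^d$ and $Z\sim F$. There is one prior with the following property. For every such $F$ for which $h\mapsto\mathrm{KL}(F;F(\cdot-h))$ is continuous, TS attains $C_{L_F}(\nu)$ at every $\nu\in L_F$ with a unique optimal arm.*

*Proof.* Apply Theorem 4 to $E=\bigcup_FL_F$. Along a sequence defining a member of $\overline{\mathrm{Alt}}_E(\nu)$, convergence of arm $a$ forces the noise laws to converge to $F$ in $W$. If some mean is unbounded, the limit has infinite divergence on that arm and imposes no constraint. Otherwise the limit lies in $L_F$, with a parameter $\beta'$ satisfying $\langle x_a,\beta'\rangle=\mu^*\le\max_{i\ne a}\langle x_i,\beta'\rangle$.

Let $\beta$ be the true parameter. For $s>1$, the parameter $\beta+s(\beta'-\beta)$ defines a member of $\mathrm{Alt}_{L_F}(\nu)$. As $s\downarrow1$, its constraint implies that of $\beta'$ by continuity. Hence $\overline C_E(\nu)\le C_{L_F}(\nu)$. ∎

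## 5 Conclusion

For the leading term of the regret, the known failures of TS can be removed by changing only the prior. One prior can serve many models at once, including all location-scale families. On σ-compact classes, TS can match any policy.

These results are asymptotic. The exponents in (4) were chosen to keep the proofs short, and the prior is not meant for computation or for moderate horizons, so we report no simulations. It remains open whether a tractable hierarchical prior has the property in Theorem 2, and whether the exceptional ratios in that theorem can be removed.

## References

- S. Agrawal and N. Goyal (2017). Near-optimal regret bounds for Thompson sampling. *J. ACM* 64.
- D. Baudry, K. Suzuki and J. Honda (2023). A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058.
- P. Bickel (1982). On adaptive estimation. *Ann. Statist.* 10.
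- A. Burnetas and M. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- H. P. Chan (2020). The multi-armed bandit problem: An efficient nonparametric solution. *Ann. Statist.* 48.
- R. Combes, S. Magureanu and A. Proutière (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.
- K. Dong and T. Ma (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
- P. Dupuis and R. Ellis (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.
- A. Garivier, P. Ménard and G. Stoltz (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44.
- S. Ghosal, J. K. Ghosh and A. van der Vaart (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
- T. Graves and T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
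- J. Honda and A. Takemura (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.
- E. Kaufmann, N. Korda and R. Munos (2012). Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*.
- N. Korda, E. Kaufmann and R. Munos (2013). Thompson sampling for 1-dimensional exponential family bandits. *NeurIPS*.
- P. R. Kumar and A. Becker (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- T. Lattimore and C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- J. Lee, C.-K. Chiang and M. Sugiyama (2023). The choice of noninformative priors for Thompson sampling in multiparameter bandit models. arXiv:2302.14407.
- J. Lee, J. Honda, C.-K. Chiang and M. Sugiyama (2023). Optimality of Thompson sampling with noninformative priors for Pareto bandits. *ICML*.
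- A. Ramdas (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
- C. Riou and J. Honda (2020). Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*.
- C. Stone (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.
- W. R. Thompson (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.
- T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.* 4.

## Appendix A. Proofs of the General Regret Bounds

### A.1 Proof Outline

All four theorems follow from the next two propositions by choosing the sequence $(E_m)$.

**Proposition 6.** *Under TS with $\Pi$, every $\nu\in\bigcup_mE_m$ and every suboptimal arm $i$ satisfy*

$$\limsup_T\frac{\mathbb E[N_i(T)]}{\log T}\le\frac1{\liminf_m\mathcal K_{m,i}(\nu;E_m)}.$$

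**Proposition 7.** *Under TS with $\Pi^+$, every $\nu\in\bigcup_mE_m$ with a unique optimal arm satisfies*

$$\limsup_T\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\limsup_mC_m(\nu;E_m).$$

Fix $\nu$. The phrase "for large $m$" and the constants in $O(\cdot)$ may depend on $\nu$, $K$ and $(E_m)$, but never on a candidate or a round. We write $R$ for $R_m$ when the level is clear. Lemmas 8–12 hold for both priors, and under $\Pi$ every round is plain.

**Elementary estimates.** The Lebesgue density of $Q$ is at least $\frac12(1+|x|)^{-4}$. Hence there is an absolute constant $c_0$ with

$$|\log h_q|\le c_0m\qquad\text{for }q\in\mathcal Q_m.\tag{7}$$

There is also an absolute constant $c_1$ with

$$q\text{ fits }P\quad\Longrightarrow\quad W(P_q,P)\le c_1/m.\tag{8}$$

Indeed, conditioning on $B_m$ moves $P$ by at most $2/m$ in $W$, and it moves $P_q$ by at most $2\int_{B_m^c}|x|\,\mathrm dQ=O(1/m)$. The two conditional laws are within $1/R+R\|q-[P]\|_1\le2/R$ of each other.

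Since $\nu_i\in\mathcal P$, the vector $[\nu_i]$ fits $\nu_i$ for large $m$, and

$$v_{m,i}:=\nu_i(B_m^c)=o(\tau_m).\tag{9}$$

Put $\epsilon=\epsilon_m=2R^{-15}$. Raise each entry of $(1-\epsilon)[\nu_i]$ to the next strictly larger multiple of $R^{-17}$. The total is at most one, and we add the remainder to any cell. This gives $q_i^\circ\in\mathcal Q_m$ with

$$q_i^\circ\ge(1-\epsilon)[\nu_i]\qquad\text{entrywise.}\tag{10}$$

For large $m$, $q_i^\circ$ fits $\nu_i$, so $\theta^\circ_m=(q^\circ_1,\dots,q^\circ_K)$ belongs to $\Theta_m$.

**Repairing a candidate.** For $\theta\in\Theta_m$, define

$$S=S(\theta)=\{i:q_i\text{ does not fit }\nu_i\},\qquad n_t(\theta)=\sum_{i\in S}N_i(t).$$

Let $\hat\theta$ be obtained from $\theta$ by replacing $q_i$ with $q_i^\circ$ for $i\in S$. For large $m$, $\nu$ is a witness of $\hat\theta$, so $\hat\theta\in\Theta_m$. With $r_i=h_{q_i}/h_{q_i^\circ}$,

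$$\Pi_t(\theta)=e^{R^3(\mu^*(\theta)-\mu^*(\hat\theta))}\,\Lambda_t\,\Pi_t(\hat\theta),\qquad\Lambda_t=\prod_{s<t:\ j(s)\in S}r_{j(s)}(X_s).\tag{11}$$

The function $r_i$ equals $q_{i,I}/q^\circ_{i,I}$ on a cell $I$, and it equals one outside $B_m$.

**Classification of rounds.** Let

$$\mathcal T_m=\{t:R_m^{10}/512\le\log t<2048R_m^{10}\}.$$

Let $\ell(t)$ be the largest $m$ with $2R_m^{10}\le\log t$. For large $t$, we have $t\in\mathcal T_m$ exactly when $m\in\{\ell(t),\ell(t)+1\}$.

- Round $t$ is *$m$-timely* if $\theta_t\in\Theta_m$ and $t\in\mathcal T_m$. It is *timely* if this holds for some $m$.
- A candidate $\theta\in\Theta_m$ is *pessimistic* if $\mu^*(\theta)<\mu^*-(c_1+1)/m$.
- A candidate is a *rival* if it is not pessimistic, $a^*(\theta)$ is suboptimal for $\nu$, and some optimal arm lies outside $S(\theta)$.
- Round $t$ is an *$m$-mistake* if it is plain and $m$-timely, $\theta_t$ is a rival, and $n_t(\theta_t)<R_m^{15}$.

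By (8), any witness $\rho$ of a rival $\theta\in\Theta_m$ satisfies, for some optimal arm $a$,

$$W(\rho_a,\nu_a)\le2c_1/m,\qquad\mu(\rho_{a^*(\theta)})\ge\mu^*-(2c_1+1)/m.\tag{12}$$

The first four lemmas reduce the regret of plain rounds to mistakes. The fifth controls the posterior probability of a mistake.

**Lemma 8.** *For large $t$, round $t$ is timely with probability at least $1-e^{-t^{1/3}}$.*

**Lemma 9.** *For large $m$, every $\theta\in\Theta_m$, and all $t$ and $n$,*

$$\mathbb P[\theta_t=\theta,\ n_t(\theta)\ge n]\le\exp\big(R^4-n/(10R^4)\big).$$

**Lemma 10.** *For large $m$, the expected number of rounds in which $\theta_t\in\Theta_m$ is pessimistic and $n_t(\theta_t)<R^{15}$ is at most $e^{-R}$.*

**Lemma 11.** *Let $m_0$ be large enough. For each $m\ge m_0$ there are at most $KR_m^{15}$ $m$-mistakes. Apart from these, the expected number of plain rounds that play a suboptimal arm is finite.*

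**Lemma 12.** *For large $m$ there are an event $G_m$ with $\mathbb P[G_m^c]\le e^{-R}$ and numbers $D_i(\theta)\in[0,17\log R]$, for $\theta\in\Theta_m$, such that:*

*(a) $D_i(\theta)\ge\mathrm{KL}_{c_1/m}(\nu_i;\rho_i)$ for every witness $\rho$ of $\theta$.*

*(b) On $G_m$, if $n_t(\theta)<R^{15}$, then $\Pi_t(\theta)\le\exp\big(-\sum_iN_i(t)D_i(\theta)+O(mR^9)\big)$.*

We apply (b) through the following bound, valid for any constant $y>0$:

$$\mathbb P[\theta_t\in\Theta_m,\ \Pi_t(\theta_t)\le y]\le y\,|\Theta_m|.\tag{13}$$

### A.2 Proof of Lemma 8

Write $\ell=\ell(t)$ and $R=R_\ell\le(\log t)^{1/10}$. We compare every candidate with $\theta_\ell^\circ$, whose weight is at least $e^{-R^4-\sqrt t}\ge e^{-2\sqrt t}$.

**Levels $m\ge\ell+2$.** Here $t<e^{R_m^{10}/512}$. By (5) and (7), on every history,

$$\Pi_t(\Theta_m)\le\exp\big(O(R_m^4)+2\sqrt t+2c_0mt-e^{R_m^{10}}\big)\le\exp\big(-\tfrac12e^{R_m^{10}}\big).$$

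These bounds sum to at most $e^{-t}$ for large $t$.

**Levels $m\le\ell-1$.** Fix $\theta\in\Theta_m$, and let $g_i=\log(h_{q_i^\circ}/h_{q_i})$, with $q_i^\circ$ taken at level $\ell$. Let $\mathcal G$ be the partition consisting of the cells of level $\ell$ and $B_\ell^c$. Both densities are constant on its sets. Writing $\mathrm{KL}^{\mathcal G}$ for the divergence restricted to $\mathcal G$, we get

$$\int g_i\,\mathrm d\nu_i=\mathrm{KL}^{\mathcal G}(\nu_i;P_{q_i})-\mathrm{KL}^{\mathcal G}(\nu_i;P_{q_i^\circ}).$$

We have $P_{q_i}(B^c_{\ell-1})=\tau_{\ell-1}$. By data processing and (9), the first term is at least

$$\mathrm{kl}(v_{\ell-1,i},\tau_{\ell-1})=(1+o(1))\tau_{\ell-1}.$$

By the chain rule and (10), the second term is at most

$$\mathrm{kl}(v_{\ell,i},\tau_\ell)+2\epsilon_\ell=(1+o(1))\tau_\ell.$$

Since $\tau_{\ell-1}/\tau_\ell\to2$, it follows that $\int g_i\,\mathrm d\nu_i\ge\tau_\ell/2\ge R^{-2}$ for large $t$, uniformly in $m$ and $\theta$.

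Also $|g_i|\le2c_0\ell$. By the Azuma–Hoeffding inequality, $\sum_{s<t}g_{j(s)}(X_s)\ge t/(4R^2)$ except with probability $e^{-\sqrt t}$. For large $t$ there are at most $t$ candidates below level $\ell$, each of weight at most $t$. Except with probability $te^{-\sqrt t}$, their total posterior mass is therefore at most $t^2\exp(2\sqrt t-t/(4R^2))$. Adding the bounds proves the lemma. ∎

### A.3 Proof of Lemma 9

For $i\in S$ we have $\|q_i-[\nu_i]\|_1>R^{-2}$, and hence $\sum_I\sqrt{q_{i,I}[\nu_i]_I}\le1-R^{-4}/8$. By (10), for large $m$,

$$\int\sqrt{r_i}\,\mathrm d\nu_i\le v_{m,i}+(1-v_{m,i})\frac{1-R^{-4}/8}{\sqrt{1-\epsilon}}\le e^{-1/(10R^4)}.$$

Thus $\sqrt{\Lambda_t}\,e^{n_t(\theta)/(10R^4)}$ is a supermartingale starting from one. By (5) and (11),

$$\Pi_t(\theta)\le\min(1,e^{2R^4}\Lambda_t)\le e^{R^4}\sqrt{\Lambda_t}.$$

Taking the expectation over the event $\{n_t(\theta)\ge n\}$ gives the claim. ∎

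### A.4 Proof of Lemma 10

Let $\theta$ be pessimistic. By (8), all optimal arms belong to $S$, and $\mu^*(\hat\theta)\ge\mu^*-c_1/m$. For large $m$, (8) also shows that $a^*(\hat\theta)$ is optimal for $\nu$, so it belongs to $S$.

Let $\mathcal F_t$ be the history before round $t$. Given any draw, the round is plain with probability at least $1/2$. Hence (11) gives

$$\Pi_t(\theta)\le e^{-R^3/m}\Lambda_t\Pi_t(\hat\theta)\le2e^{-R^3/m}\Lambda_t\,\mathbb P[j(t)\in S\mid\mathcal F_t].$$

Consequently,

$$\mathbb E\sum_t\mathbf 1[\theta_t=\theta,\ n_t(\theta)<R^{15}]\le2e^{-R^3/m}\sum_{n=0}^{R^{15}-1}\mathbb E\sum_t\Lambda_t\mathbf 1[n_t(\theta)=n,\ j(t)\in S].$$

For each $n$, at most one round contributes to the last sum. The process $\Lambda_t$ does not change while $n_t(\theta)=n$. The contribution is therefore at most the value of $\Lambda_t$ at the first time that $n_t(\theta)=n$, which is a stopping time.

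By (10), $\int r_i\,\mathrm d\nu_i\le(1-\epsilon)^{-1}\le e^{2\epsilon}$. So $\Lambda_te^{-2\epsilon n_t(\theta)}$ is a nonnegative supermartingale, and optional stopping bounds each term by $e^{2\epsilon n}\le e^4$. Summing over $\theta$ gives $2e^4R^{15}|\Theta_m|e^{-R^3/m}$, which is at most $e^{-R}$ for large $m$ by (5). ∎

### A.5 Proof of Lemma 11

Let $Y$ count the rounds of the following four kinds:

- untimely rounds;
- $m$-timely rounds with $m<m_0$;
- $m$-timely rounds with $n_t(\theta_t)\ge R_m^{15}$;
- timely rounds with $\theta_t$ pessimistic.

Lemma 8 handles the first kind, and each $\mathcal T_m$ is finite. By Lemma 9, the third kind contributes at most $|\Theta_m|\exp(2048R^{10}+R^4-R^{11}/10)$ at level $m$, which is summable. Lemma 10 handles the rest. Thus $\mathbb E[Y]<\infty$.

Consider any other plain round $t$ that plays a suboptimal arm $i$, and let $m$ be its level. The candidate is not pessimistic, so (8) forces $i\in S(\theta_t)$ when $m_0$ is large. Hence $N_i(t)<R_m^{15}$. There are at most $KR_m^{15}$ such rounds at level $m$, and they include all $m$-mistakes.

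If such a round is not a mistake, then all optimal arms lie in $S(\theta_t)$, and together they have been played fewer than $R_m^{15}$ times. Let $V_t$ count the timely decoy rounds before $t$. Earlier timely rounds have level at most $\ell(t)+1$, so

$$t-1\le Y+V_t+R_m^{15}+K\sum_{k\le\ell(t)+1}R_k^{15}=Y+V_t+O((\log t)^{3/2}).$$

For large $t$ this requires $Y\ge t/3$ or $V_t\ge t/3$. We have $\sum_t\mathbb P[Y\ge t/3]\le3\,\mathbb E[Y]$. By (6),

$$\mathbb E[2^{V_t}]\le\prod_{s<t}\Big(1+\frac{K(\ell(t)+1)}s\Big)=e^{O(\log^2t)},$$

so $\sum_t\mathbb P[V_t\ge t/3]$ is also finite. ∎

### A.6 Proof of Lemma 12

Count the first $n$ rewards of an arm in the $2R^2$ cells and in $B_m^c$. Let $G_m$ be the event that, for every arm and every $n\le R^{15}$, this count vector is within $R^9$ of its expectation in $\ell_1$. Hoeffding's inequality and a union bound over subsets of the partition give

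$$\mathbb P[G_m^c]\le KR^{15}\,2^{2R^2+1}e^{-R^3/2}\le e^{-R}$$

for large $m$. Put $D_i(\theta)=0$ for $i\notin S$, and for $i\in S$ put

$$D_i(\theta)=\mathrm{KL}(P_{[\nu_i]};P_{q_i})=(1-\tau_m)\mathrm{KL}([\nu_i];q_i)\le17\log R.$$

For $i\in S$, part (a) follows from (8). For $i\notin S$, both $\nu_i$ and $\rho_i$ are within $c_1/m$ of $P_{q_i}$, so their smoothed divergence is zero.

For (b), (9) and (10) give, for $i\in S$ and large $m$,

$$\int\log r_i\,\mathrm d\nu_i\le-(1-v_{m,i})\mathrm{KL}([\nu_i];q_i)+2\epsilon\le-D_i(\theta)+2\epsilon.$$

Since $|\log r_i|\le2c_0m$, on $G_m$ with $n_t(\theta)<R^{15}$ we obtain

$$\log\Lambda_t\le-\sum_iN_i(t)D_i(\theta)+4+2Kc_0mR^9.$$

Now use $\Pi_t(\theta)\le e^{2R^4}\Lambda_t$. ∎

### A.7 Proof of Proposition 6

Fix $\eta>0$ and $0<\kappa<\liminf_m\mathcal K_{m,i}(\nu;E_m)$. If there is no such $\kappa$, there is nothing to prove.

Let $\theta\in\Theta_m$ be a rival with $a^*(\theta)=i$. For large $m$, (12) places its witnesses in $A_{m,i}(\nu;E_m)$. Hence $D_i(\theta)\ge\kappa$ by Lemma 12(a).

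By Lemma 11 it suffices to count the $m$-mistakes that play arm $i$, for $m\ge m_0$. Those occurring on $G_m^c$ contribute at most $\sum_mKR_m^{15}e^{-R_m}<\infty$ in expectation. At most $1+(1+\eta)\kappa^{-1}\log T$ plays of arm $i$ have $N_i(t)\le(1+\eta)\kappa^{-1}\log T$.

In every remaining mistake with $t\le T$, Lemma 12(b) gives $\Pi_t(\theta_t)\le t^{-1-\eta}e^{O(mR^9)}$. Since $\log t\ge R^{10}/512$, (5) and (13) bound the probability of such a round by $t^{-1-\eta/2}$ for large $m$. Each $t$ lies in at most two sets $\mathcal T_m$, so

$$\mathbb E[N_i(T+1)]\le\frac{(1+\eta)\log T}{\kappa}+O(1).$$

Let $\eta\downarrow0$, and let $\kappa$ increase to the lower limit. ∎

### A.8 Proof of Proposition 7

Assume that $C=\limsup_mC_m(\nu;E_m)$ is finite. Call a round *accurate* if it is timely and $S(\theta_t)=\emptyset$.

**(1) Accurate candidates prescribe good allocations.** Let $k$ be large, and let $\theta\in\Theta_k$ have $S(\theta)=\emptyset$. Then $\nu$ is a witness of $\theta$. The pair $(\tilde\rho,\alpha(\theta))$ of Section 3.3 therefore exists and has cost at most $C_k(\nu;E_k)+1/k$.

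By (8), each $\tilde\rho_i$ is within $2c_1/k$ of $\nu_i$. So $\tilde\rho$ has the same optimal arm as $\nu$, and its gaps are $(1+o(1))\Delta_i$. Hence

$$\sum_i\alpha_i(\theta)\Delta_i\le C+o(1)\qquad\text{as }k\to\infty.\tag{14}$$

Now let $\theta'\in\Theta_m$ be a rival, where $m/2\le k\le m+1$. Let $\rho\in E_{\lceil m/2\rceil}\subset E_k$ be a witness of $\theta'$. Since $1/m=o(\zeta_k)$, (12) gives $\rho\in A_{k,a^*(\theta')}(\tilde\rho;E_k)$. Lemma 12(a) and the triangle inequality give $D_i(\theta')\ge\mathrm{KL}_{\zeta_k}(\tilde\rho_i;\rho_i)$. By (3),

$$\sum_i\alpha_i(\theta)D_i(\theta')\ge1+\frac1{m+1}.\tag{15}$$

**(2) The allocations are followed.** Put $s_m=\lceil e^{R_m^7}\rceil$. For large $m$ and $s_m\le s\le\max\mathcal T_m$, we have $m/2\le\ell(s)\le m$.

Let $J_s$ indicate that round $s$ is a decoy round for arm $i$. For $0<\lambda<1$, the process

$$\exp\Big(\lambda\sum_{s_m\le s<t}\big((1-\lambda)p_{s,i}(\theta_s)-J_s\big)\Big)$$

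is a supermartingale, because $1-e^{-\lambda}\ge\lambda(1-\lambda)$. Take $\lambda=1/R$. By Ville's inequality, the process stays below $e^{R^2}$ except with probability $e^{-R^2}$.

Let $H_m$ be the event that this holds for all arms and that all rounds $s\ge s_m$ are timely. By Lemma 8, $\mathbb P[H_m^c]\le(K+1)e^{-R^2}$ for large $m$. On $H_m$, (6) gives, for all $i$ and all $t\in\mathcal T_m$,

$$N_i(t)\ge\Big(1-\frac2R\Big)\sum_{s_m\le s<t}\frac{\alpha_i(\theta_s)}s-R^3.\tag{16}$$

**(3) Most rounds are accurate.** In (16) we have $\alpha_i(\theta_s)\ge1/(m+1)$ and $\log t\ge R^{10}/512$. Hence $N_i(t)\ge R^9$ for large $m$. By Lemma 9, for $t\in\mathcal T_m$,

$$\mathbb P[\theta_t\in\Theta_m,\ S(\theta_t)\ne\emptyset]\le\mathbb P[H_m^c]+|\Theta_m|e^{R^4-R^5/10}\le e^{-R}.$$

Together with Lemma 8, this shows that for large $t$,

$$\mathbb P[\text{round }t\text{ is not accurate}]\le3e^{-R_{\ell(t)}}.\tag{17}$$

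Let $H'_m$ be the event that $\sum1/s\le1$, where the sum runs over the inaccurate rounds in $[s_m,\max\mathcal T_m]$. Markov's inequality and (17) give $\mathbb P[(H_m')^c]=O(R^{10}e^{-\sqrt R})$.

**(4) Regret of plain rounds.** By Lemma 11, the $m$-mistakes outside $G_m\cap H_m\cap H_m'$ have a finite expected number, summed over $m$. On this event, (15) and (16) give, for every rival $\theta'\in\Theta_m$ and every $t\in\mathcal T_m$,

$$\sum_iN_i(t)D_i(\theta')\ge\Big(1-\frac2R\Big)\Big(1+\frac1{m+1}\Big)(\log t-R^7-2)-O(mR^3)\ge\log t+\frac{\log t}{m+1}-O(R^9).$$

The term $\log t/(m+1)$ has order $R^{10}/m$, which dominates $mR^9$. By Lemma 12(b), every remaining $m$-mistake has $\Pi_t(\theta_t)\le t^{-1}e^{-R^9}$ for large $m$. By (13), their expected number is $O(R^{10}|\Theta_m|e^{-R^9})$, which is summable. Plain rounds therefore contribute $O(1)$ expected regret.

**(5) Regret of decoy rounds.** By (6) and (14), accurate decoy rounds contribute at most $(C+o(1))/t$ at time $t$. By (6) and (17), timely but inaccurate ones contribute $O(\ell(t)e^{-R_{\ell(t)}}/t)=o(1/t)$. Untimely rounds contribute $O(1)$ in total. Summing over $t\le T$ gives $(C+o(1))\log T$. ∎

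## Appendix B. Proofs of the Main Theorems

### B.1 Passing to the Limit

**Lemma 13.** *Let $m_k\to\infty$.*

*(a) If $P_k\to P$ and $P_k'\to P'$ weakly, then $\liminf_k\mathrm{KL}_{\zeta_{m_k}}(P_k;P_k')\ge\mathrm{KL}(P;P')$.*

*(b) If $\nu^k\to\nu$ in $W$ and $\nu$ has a unique optimal arm, then $\limsup_kC_{m_k}(\nu^k;E)\le\overline C_E(\nu)$ for every class $E$.*

*Proof.* Continuous functions on $[-\infty,\infty]$ are uniformly continuous on $\mathbb R$. Perturbations that vanish in $W$ therefore do not change weak limits. Part (a) follows from the joint weak lower semicontinuity of $\mathrm{KL}$ (Dupuis and Ellis, 1997, Lemma 1.4.3).

For (b), let $\alpha$ be feasible for $\overline C_E(\nu)$, and let $\eta>0$. For large $k$, $\nu^k$ has the same unique optimal arm $a$ as $\nu$, and $(1+\eta)\alpha\in[1/m_k,m_k]^K$.

Suppose that $(1+\eta)\alpha$ violates (3) for infinitely many $k$. A subsequence of the violating instances converges weakly to some $\rho\in\overline{\mathrm{Alt}}_E(\nu)$. By (a), $(1+\eta)\sum_{i\ne a}\alpha_i\mathrm{KL}(\nu_i;\rho_i)\le1$, which contradicts the feasibility of $\alpha$. So $(1+\eta)\alpha$ is eventually feasible, and its cost tends to $(1+\eta)\sum_i\alpha_i\Delta_i$. ∎

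### B.2 Proof of Theorem 1

Write the σ-compact set containing $M_l$ as an increasing union of compact sets $U_{l,j}$. For each $j$, the sets $U_{l,j}$ with $l\le j$ are at positive distance from each other. Choose $m_1<m_2<\cdots$ so that $\zeta_{m_j}$ is smaller than these distances. Put $E_m=\emptyset$ for $m<m_1$, and

$$E_m=\bigcup_{l\le j}(M_l\cap U_{l,j})^K\qquad\text{for }m_j\le m<m_{j+1}.$$

Let $\nu\in M_l^K$. For large $m$ we have $\nu\in E_m$, and the choice of $m_j$ gives $A_{m,i}(\nu;E_m)\subset M_l^K$. Taking weakly convergent subsequences of near-minimizers and using Lemma 13(a), we get

$$\liminf_m\mathcal K_{m,i}(\nu;E_m)\ge\overline{\mathcal K}_{M_l}(\nu_i,\mu^*).$$

Proposition 6 completes the proof. ∎

### B.3 Proof of Theorem 2

Let $E_m$ consist of the instances in $\bigcup_FM_F^K$ whose scale ratios $\sigma_i/\sigma_j$ are all at most $m^{1/4}$. Fix $\nu\in M_F^K$ and a suboptimal arm $i$.

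**(1) The regret bound.** Let $m_k\to\infty$, and let $\rho^k\in A_{m_k,i}(\nu;E_{m_k})$ with $\rho_i^k\to P$ weakly. By Proposition 6 and Lemma 13(a), it suffices to show that either $\mathrm{KL}(\nu_i;P)=\infty$, or $P\in M_F$ and $\mu(P)\ge\mu^*$.

Pass to a subsequence on which the optimal arm $a$ in the definition of $A_{m_k,i}$ is fixed. Let $Z_k$ and $Z$ have the centered versions of the laws $\rho_a^k$ and $\nu_a$. These centered laws are within $2\zeta_{m_k}$ in $W$.

The law $\rho_i^k$ is that of $b_k+s_kZ_k$, where $b_k\ge\mu^*-\zeta_{m_k}$ and $0<s_k\le m_k^{1/4}$. It is therefore within $2m_k^{-1/4}$ of the law of $b_k+s_kZ$. Hence $b_k+s_kZ$ also converges weakly to $P$.

Pass to a further subsequence with $b_k\to b\in[\mu^*,\infty]$ and $s_k\to s\in[0,\infty]$. There are three cases.

- If $0<s<\infty$ and $b<\infty$, then $P\in M_F$ and $\mu(P)=b\ge\mu^*$.
- If $s=0$, or if $s<\infty$ and $b=\infty$, then $P$ is a point mass.
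- If $s=\infty$, assume also that $-b_k/s_k\to z\in[-\infty,\infty]$. For each $B>0$, the probability of $\{|b_k+s_kZ|\le B,\ Z\ne z\}$ tends to zero. So the restriction of $P$ to $\mathbb R$ is carried by at most one point.

In the last two cases $\mathrm{KL}(\nu_i;P)=\infty$, because $\nu_i$ is nondegenerate.

**(2) The exceptional set.** Let $\phi(x)=\inf\{\mathrm{KL}(F;P):P\in M_F,\ \mu(P)\ge x\}$, which is nondecreasing. By affine invariance, the infimum in the theorem is $\phi(\Delta_i/\sigma_i)$, and $\mathcal K_{M_F}(\nu_i,\mu^*)$ is the right limit of $\phi$ at the same point. A monotone function differs from its right limit at only countably many points.

**(3) Bounded unimodal densities.** Let $P\in M_F$ have $\mu(P)\ge\mu^*$ and $\mathrm{KL}(\nu_i;P)<\infty$, and let $g$ be its bounded unimodal density. Choose $z<\mu(P)$ with $g(z)>0$. For $1<s\le2$, the density

$$g_s(x)=\frac1s\,g\Big(z+\frac{x-z}s\Big)$$

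belongs to $M_F$ and has mean $z+s(\mu(P)-z)>\mu^*$.

Unimodality gives $s\,g_s(x)\ge\min(g(z),g(x))$. Hence $g/g_s\le2\sup g/g(z)$ wherever $g>0$. Also $g_s\to g$ almost everywhere as $s\downarrow1$. By the reverse Fatou lemma, $\limsup_{s\downarrow1}\int\log(g/g_s)\,\mathrm d\nu_i\le0$. Therefore $\mathcal K_{M_F}(\nu_i,\mu^*)\le\mathrm{KL}(\nu_i;P)$, and the two infima agree. ∎

### B.4 Proof of Theorem 3

The class $E$ is separable in total variation, so only countably many points are atoms of its laws. A null set $\mathcal Z$ therefore exists.

Write $E$ as an increasing union of sets $U_j$ that are compact in total variation. Put $f_T(\nu)=\mathbb E^\psi_\nu[\mathrm{Reg}(T)]/\log T$ for $T\ge2$. For $j\ge2$, let $V_j$ be the set of $\nu\in U_j$ such that:

- $\int|x|^{1+1/j}\,\mathrm d\nu_i\le j$ for every $i$;
- the largest mean exceeds all the others by at least $1/j$;
- $f_T(\nu)\le j$ for all $T\ge2$.

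For $r>0$, let $V_{j,r}=\{\nu\in V_j:f_T(\nu)\le r\ \text{for all }T\ge j\}$.

The sets $V_j$ increase. The moment condition is closed in total variation, and under it convergence in total variation implies convergence in $W$. Expected play counts at a fixed horizon are continuous in total variation. Hence each $f_T$ is continuous under the moment condition, and $V_j$ and $V_{j,r}$ are compact in both metrics.

The set $V_j$ is compact and contains no instance with two optimal arms. Thus $\overline{\mathrm{Alt}}_{V_j}(\nu)=\mathrm{Alt}_{V_j}(\nu)$ for $\nu\in V_j$. The policy $\psi$ is consistent on $V_j$, so (2) gives

$$\overline C_{V_j}(\nu)=C_{V_j}(\nu)\le r\qquad\text{for }\nu\in V_{j,r}.$$

It follows that, for all large $m$,

$$C_m(\nu;V_j)\le r+1/j\qquad\text{for all }\nu\in V_{j,r}.\tag{18}$$

Otherwise a convergent subsequence of counterexamples would contradict Lemma 13(b).

Choose $m_2<m_3<\cdots$ so that (18) holds for all $m\ge m_j$ and all $r\in\{1/j,2/j,\dots,j\}$. Put $E_m=V_j$ for $m_j\le m<m_{j+1}$, and $E_m=\emptyset$ for $m<m_2$. Use the resulting prior $\Pi^+$, or any proper prior if all the sets $V_j$ are empty.

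Let $\nu\in E$ have a unique optimal arm. If $\limsup_Tf_T(\nu)=\infty$, there is nothing to prove. Otherwise take $r_0>\limsup_Tf_T(\nu)$. Then $\nu\in V_{j,r_0}$ for all large $j$. Applying (18) with $r=\lceil jr_0\rceil/j$ gives

$$C_m(\nu;E_m)\le r_0+2/j\qquad\text{for }m_j\le m<m_{j+1}.$$

By Proposition 7, the regret constant of TS at $\nu$ is at most $r_0$. Let $r_0$ decrease to $\limsup_Tf_T(\nu)$. ∎

### B.5 Proof of Theorem 4

Take $E_m=E$ for all $m$. Apply Proposition 7, and then Lemma 13(b) with $\nu^k=\nu$. ∎
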